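# A Direct Proof that Min-wire Minimizes Wire Length for a Fixed Floorplan Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm Min-wire of Tang, Tian and Wong positions rectangular blocks by computing a min-cost flow and then shortest paths. For fixed block sizes, a fixed topology and nonnegative net weights, its output has the least total half-perimeter wire length. The original justification rests on linear programming duality. We give a short, self-contained proof that compares the output directly with an arbitrary competing placement. The displacement from the output to the competitor never increases along the flow, and one summation finishes the argument. The proof covers every min-cost flow, real weights and arbitrary pin offsets, and it extends to placement constraints that bound differences of coordinates. Its ingredients are classical, and the contribution is to show how few of them are needed.

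## 1. Introduction

A floorplan topology prescribes which blocks lie to the left of, or below, which others. It usually leaves the blocks some room to slide, and the way this room is used affects the wiring. Packing towards one corner, as in the usual evaluation of a sequence pair [5], minimizes the width and height of the chip but may stretch the nets. In the three-block example of Section 3 it doubles the vertical wire length.

Tang, Tian and Wong [8] showed that their algorithm Min-wire finds the best positions for a given topology. They write the problem as a linear program with difference constraints and recognize its dual as a min-cost flow problem. They then rely on network flow theory [1] to turn an optimal flow into optimal coordinates. Earlier, Cabot, Francis and Stary [2] had solved rectilinear facility location by network flows, and Picard and Ratliff [7] had solved it by minimum cuts. Passing to the dual flow problem remains the standard treatment of difference constraints; see [10] for a recent use. The most elementary proof of this duality that we know is the textbook one [1, Sections 9.3–9.5]. It derives a bound from weak duality and shows that residual distances attain the bound.

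In this paper we prove the optimality of Min-wire without forming a dual program or evaluating a bound. Suppose that the blocks are moved from the computed placement to another one. Every edge that carries flow is a constraint with no slack, so its tail must move to the right at least as far as its head. The flow runs from the right sides of the nets to their left sides. Hence the right sides move at least as far as the left sides in weighted total, and the wire length cannot drop.

The tools are not ours. Improving a flow along a negative cycle is the basis of Klein's method [4], and the connection between negative cycles and feasible potentials goes back to Gallai [3]. The summation is the identity known in circuit theory as Tellegen's theorem [9], used here as in complementary slackness. We prove what we need of each on the spot.

Section 2 fixes the notation. Section 3 describes the algorithm and proves the main theorem. Section 4 treats additional constraints and other representations. Section 5 compares the proof with earlier ones, and Section 6 concludes.

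## 2. Preliminary

There are $m$ blocks. Block $b_j$ has width $w_j>0$ and height $h_j>0$, and a placement assigns coordinates $(x_j,y_j)$ to its lower-left corner.

A sequence pair [5] consists of two orderings of the blocks. Suppose that $b_j$ precedes $b_k$ in the second ordering. Then $b_j$ is *left of* $b_k$ if it also precedes $b_k$ in the first ordering, and *below* $b_k$ otherwise. Both relations are acyclic, since both follow the second ordering. A placement is *feasible* if

$$x_j+w_j\le x_k\ \text{ when } b_j \text{ is left of } b_k,\qquad y_j+h_j\le y_k\ \text{ when } b_j \text{ is below } b_k. \tag{1}$$

A *pin* is a point at a fixed offset from the lower-left corner of a block. A *net* is a nonempty finite set of pins. Its wire length is the width plus the height of the bounding box of its pins.

## 3. Problem and Solution

**Problem 1.** *Given the blocks, a sequence pair, and nets $N_1,\dots,N_n$ with real weights $\lambda_i\ge0$, find a feasible placement that minimizes the weighted sum of the wire lengths of the nets.*

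Both the objective and the constraints (1) separate into an $x$ part and a $y$ part. We describe the $x$ part, and write $\ell(x)$ for the weighted sum of the widths of the bounding boxes.

**The network.** The graph $G_H$ of [8] has a node $b_j$ for each block and nodes $L_i,R_i$ for the left and right sides of each net. A real labeling $p$ of these nodes is *legal* if

$$p(v)\le p(u)+c(u,v) \tag{2}$$

for each of the following *inner edges*, all of unlimited capacity. Parallel edges are allowed.

| Edge $(u,v)$ | One for each | Cost $c(u,v)$ | Meaning of (2) |
|---|---|---|---|
| $(b_k,b_j)$ | pair with $b_j$ left of $b_k$ | $-w_j$ | $p(b_j)+w_j\le p(b_k)$ |
| $(R_i,b_j)$ | pin of $N_i$ on $b_j$ with $x$-offset $a$ | $-a$ | $p(b_j)+a\le p(R_i)$ |
| $(b_j,L_i)$ | pin of $N_i$ on $b_j$ with $x$-offset $a$ | $a$ | $p(L_i)\le p(b_j)+a$ |

Put $S(p)=\sum_i\lambda_i\,(p(R_i)-p(L_i))$. The last column says that the block labels obey (1) and that the interval $[p(L_i),p(R_i)]$ covers the pins of $N_i$. This gives two facts.

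**(A)** The block labels of a legal $p$ form a feasible $x$ with $\ell(x)\le S(p)$.

**(B)** A feasible $x$, together with the sides of its bounding boxes, forms a legal $p$ with $S(p)=\ell(x)$.

The graph also has a source $s$, a sink $t$, and edges $(s,R_i)$ and $(L_i,t)$ of cost $0$ and capacity $\lambda_i$. By a *flow* we mean one of amount $\Lambda=\sum_i\lambda_i$, which must saturate these edges. Thus a flow is a function $\varphi\ge0$ on the inner edges with

$$\text{outflow}-\text{inflow}=\lambda_i \text{ at } R_i,\qquad -\lambda_i \text{ at } L_i,\qquad 0 \text{ elsewhere}. \tag{3}$$

Its cost is $\sum_e c(e)\varphi(e)$. An edge is *used* if it carries positive flow.

The *residual graph* contains all inner edges. For each used edge $(u,v)$ it also contains the reverse edge $(v,u)$, with cost $-c(u,v)$. No residual edge leaves $s$ or enters $t$, so these two nodes lie on no cycle.

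The vertical graph $G_V$ is built in the same way, with bottom and top sides $B_i,T_i$ in place of $L_i,R_i$.

**An example.** Consider the vertical part of the instance in [8]. The blocks have heights $4,2,2$, both $b_1$ and $b_2$ are below $b_3$, and the pins are at the centers. Net $N_1$ joins $b_1,b_2$ with weight 2, and net $N_2$ joins $b_2,b_3$ with weight 1. Packing downwards gives $y=(0,0,4)$ and length 6, whereas $y=(0,1,4)$ has length 3. For the latter placement, (2) is an equality along the three paths

$$T_2\to b_3\to b_1\to B_1,\qquad T_1\to b_2\to B_2,\qquad T_1\to b_1\to B_1 .$$

In any move to another feasible placement, the first node of each path therefore rises at least as much as the last. Adding the three inequalities shows that $2(T_1-B_1)+(T_2-B_2)$ cannot decrease. In the general proof, the flow takes the place of these paths.

**Algorithm Min-wire** [8]. For each of the two directions:

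1. Build the network.
2. Find a flow of minimum cost.
3. Form its residual graph, and add a root with an edge of cost $0$ to every node.
4. Compute the shortest distances $d$ from the root, and take $d(b_j)$ as the coordinate of $b_j$.

Step 2 is always possible. Sending $\lambda_i$ along $R_i\to b_j\to L_i$, for one pin of each net, gives a flow. The network is acyclic, so its nodes can be ordered with all used edges pointing forward. By (3), at most $\Lambda$ crosses any gap in this order, so no edge carries more than $\Lambda$. The flows thus form a nonempty compact set, on which the cost attains a minimum.

**Theorem 1** (Tang, Tian and Wong [8]). *For every instance of Problem 1 and every choice of min-cost flows in Step 2, the distances in Step 4 exist and give a feasible placement of minimum total wire length.*

*Proof.* It suffices to treat the $x$ direction. Let $\varphi$ be the chosen flow. Its residual graph has no negative cycle, because sending a small amount around such a cycle would preserve (3) and nonnegativity while lowering the cost. So the distances $d$ exist. They satisfy $d(v)\le d(u)+c(u,v)$ on every residual edge, since a shortest walk to $u$ can be continued to $v$.

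Every inner edge is residual. Hence $d$ is legal, and by (A) the output $x$ is feasible with $\ell(x)\le S(d)$. A used inner edge is residual in both directions, so on such an edge

$$d(v)=d(u)+c(u,v). \tag{4}$$

Now let $x'$ be any feasible placement, let $p$ be its labeling from (B), and let $\delta=p-d$ be the displacement. Subtracting (4) from (2) gives $\delta(v)\le\delta(u)$ on every used inner edge. Summing over the inner edges, and collecting the terms at each node by (3), we obtain

$$0\le\sum_{(u,v)}\varphi(u,v)\bigl(\delta(u)-\delta(v)\bigr)=\sum_i\lambda_i\bigl(\delta(R_i)-\delta(L_i)\bigr)=S(p)-S(d)\le\ell(x')-\ell(x). \tag{5}$$

Thus $x$ is optimal. ∎

The proof also covers two shortcuts mentioned in [8]. First, $d$ may be any real labeling that satisfies (2) on the inner edges and their residual reversals, such as the node potentials supplied by a flow solver. Second, transitive edges between blocks may be deleted, because their inequalities follow from the others.

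The algorithm is unchanged, and so is its running time. With $P$ pins in total, each network has $|V|=m+2n+2$ nodes and $|E|=O(m^2+P)$ edges. Orlin's algorithm [6] finds a min-cost flow in $O(|E|\log|V|\,(|E|+|V|\log|V|))$ operations, and the Bellman–Ford algorithm performs Step 4 in $O(|V||E|)$ operations. These cited bounds play no part in the proof of Theorem 1.

## 4. Discussion of Capabilities

The geometry entered the proof only through (A) and (B). To handle the extensions in [8], we check that these two facts persist. The encodings below are those of [8], again given for the $x$ direction.

### 4.1 Fixed-frame and IO Pins

For a frame $[0,W]$, add nodes $f_L,f_R$ and the inner edges that express

$$p(f_L)\le p(b_j),\qquad p(b_j)+w_j\le p(f_R),\qquad p(f_R)\le p(f_L)+W .$$

Adding a constant to all labels affects neither (2), (4) nor $S$. We therefore translate every labeling, including the output, so that $p(f_R)=W$. Then $p(f_L)\ge0$, so all blocks lie in the frame and (A) holds. For (B), take $p(f_L)=0$ and $p(f_R)=W$.

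An IO pin with fixed coordinate $q$ is treated as a pin on the node $f_R$ with offset $q-W$.

When all weights are positive, $f_R$ may serve as the root in Step 4, as it does in [8]. It reaches the blocks, $f_L$ and every $L_i$ through inner edges. It reaches each $R_i$ through the reverse of a used edge leaving $R_i$. All the labels needed in the proof are therefore finite.

### 4.2 Composite Cost Function

Suppose that the frame is free and that the objective includes $\alpha\ge0$ times the width plus the height of the chip. This term is the wire length of one more net, of weight $\alpha$, with a pin at every corner of every block. Theorem 1 applies as it stands.

The network in [8] keeps only the cheapest edge from each parallel family belonging to this net. That changes neither the legal labelings nor the existence of a flow.

### 4.3 Placement Constraints and Bounded Nets

We allow finitely many constraints of the following kinds, in either direction.

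- **Relative position:** $x_j\le x_k+c$. Add the edge $(b_k,b_j)$ of cost $c$. Alignment, abutment, rectilinear blocks and one-dimensional clusters are expressed by such inequalities.
- **Position in a frame:** $q\le x_j\le r$. Add $(b_j,f_R)$ of cost $W-q$ and $(f_R,b_j)$ of cost $r-W$. This covers range, pre-placed and boundary constraints.
- **Net width:** the bounding box of $N_i$ has width at most $D$. Add $(L_i,R_i)$ of cost $D$.

For the first two kinds, (2) restates the constraint. For the third, (A) holds because $[p(L_i),p(R_i)]$ covers the pins, and (B) holds because it uses the exact bounding box.

A bound on the sum of a horizontal and a vertical distance is not among these constraints. Soft blocks are covered once their shapes have been chosen, which in [8] happens outside Min-wire.

**Theorem 2** ([8]). *Add to Problem 1 any constraints from Sections 4.1 and 4.3. They can be met by a feasible placement if and only if neither $G_H$ nor $G_V$ has a negative cycle. In that case Min-wire returns such a placement of minimum total wire length.*

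*Proof.* A placement that meets the constraints gives a legal labeling by (B). Adding (2) around any cycle shows that the cycle has nonnegative cost.

Conversely, suppose that there is no negative cycle. A flow exists as before. If the used edges of a flow contain a cycle, decrease the flow around it until one of its edges becomes unused. This does not raise the cost. After finitely many such steps the used edges are acyclic, and then no edge carries more than $\Lambda$, as shown in Section 3. A cheapest member of the compact set of flows bounded by $\Lambda$ is therefore a min-cost flow.

So Step 2 is possible. The proof of Theorem 1 now applies word for word, and shows that the output meets the constraints and is optimal. ∎

### 4.4 Applications to Block Placement

Define a *topology* to be two acyclic relations, "left of" and "below", whose transitive closures together relate every two blocks. Feasibility is again defined by (1), and it rules out overlaps.

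Any placement without overlaps yields a topology, by choosing for each pair of blocks one relation that the pair satisfies. These relations are acyclic because the relevant coordinate strictly increases along them. The constraint graphs of any other floorplan representation likewise form a topology.

**Theorem 3** ([8]). *Theorems 1 and 2 hold with any topology in place of the sequence pair.*

*Proof.* The only property of a sequence pair that we used is that its two relations are acyclic. ∎

## 5. Comparison with Earlier Proofs

The argument in [8] takes two results as given: strong duality, and the fact that residual distances solve the linear program dual to the flow problem. Together these contain Theorem 1. Proving them by the elementary route of [1] takes five steps.

1. Form the dual of the capacitated flow problem and identify it with the placement problem.
2. Show that a min-cost flow has no negative residual cycle.
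3. Obtain potentials from residual distances.
4. Prove weak duality between all flows and all dual solutions.
5. Show, using reduced costs, that the two objective values agree at the computed pair.

Our proof keeps steps 2 and 3, along with the modeling facts (A) and (B). It replaces steps 1, 4 and 5 by the single line (5). The edge costs cancel when (4) is subtracted from (2), before any sum is taken. There is consequently no dual objective, capacity multiplier or reduced cost, and the cost of the flow is never related to the wire length.

The gain is one of economy, and it is modest because the classical proof is itself short. Inequality (5) is a form of the complementary slackness calculation, with the costs cancelled in advance. We claim a shorter route through known ideas, and no new optimality principle.

## 6. Concluding Remarks

We have proved the three theorems of [8] from the definitions, for fixed block sizes, nonnegative net weights and the constraints listed in Section 4. The minimality of the flow is needed only to ensure that the residual distances exist. Once they do, conservation of flow shows that no feasible movement of the blocks can reduce the total wire length.
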